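\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Sharp Cooling Criterion for Exact Efficient Learning\\ with Episodic Logit-Q Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when episodic logit-Q dynamics with a vanishing temperature attain the efficient equilibrium of an identical-interest stochastic game exactly. For irreducible games and a broad class of schedules, the Q-function estimates converge almost surely to the optimal Q-function if and only if $\sum_t \ell_t e^{-d_*/\tau_t}=\infty$. Here $\tau_t$ is the temperature of episode $t$, $\ell_t$ is its effective length, and $d_*$ is an explicit critical depth of the game. The criterion holds for classical and independent revisions and for both the average and the frequent value update. When it is met, the play itself becomes efficient. When it fails, the estimates still converge, and we identify all their possible limits. This extends Hajek's theorem on simulated annealing to a landscape that is reshaped by the play. The main difficulty is that the stage games need not mix within an episode. Under slower cooling, we also obtain exact convergence without irreducibility or knowledge of the model, on the states that are visited infinitely often.
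\end{abstract}

\section{INTRODUCTION}

Stochastic games (SGs) \cite{Shapley} model agents whose joint actions determine both their payoffs and the evolution of a common state. Even if all agents share one objective, an SG can have equilibria of very different quality. For control applications, it therefore matters which equilibrium a learning rule selects. In the repeated play of a single identical-interest game, log-linear learning is the standard answer: at a low temperature, it spends most of the time at the best action profiles \cite{Blume,MS}.

Unlu and Sayin \cite{US} carried this rule over to SGs. In their \emph{episodic logit-Q dynamics}, agents run log-linear learning in the stage games defined by a Q-function estimate, and they refresh the estimate between episodes. With temperature $\tau$, discount factor $\gamma$ and profile set $A$, their asymptotic error bound is $\tau\log|A|/(1-\gamma)$ for the \emph{average} value update and zero for the \emph{frequent} value update. Both bounds acquire a further positive term if agents revise independently. Donmez, Unlu and Sayin \cite{DUS} obtained guarantees of this kind for a model-free version without episodes. The temperature is fixed in both papers. Hence suboptimal profiles are played at a positive fraction of the stages even when the estimates are exact.

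In this paper, we let the temperature vanish and find exactly how fast it may do so. We assign a \emph{depth} to each pure stationary strategy, and we show that one series decides whether the value of that strategy is a possible limit. This gives a necessary and sufficient condition for exact efficiency of all four variants in \cite{US}, together with rates for the estimates and for the play (Theorem \ref{thm:sharp}). We also treat constant or slowly vanishing temperatures in arbitrary, possibly unknown, identical-interest SGs (Theorem \ref{thm:slow}). At a constant temperature, this removes the error of the independent frequent update for every small enough revision probability.

Two obstacles stand in the way of a sharp condition: $i)$ near the critical cooling rate, the play within an episode can be far from the stationary distribution, so the update does not track value iteration; and $ii)$ the barriers between equilibria depend on the value estimates, which in turn adapt to the equilibrium being played. Because of the latter, the critical constant cannot be read from the barriers of the optimal Q-function.

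Our approach replaces mixing by a property that holds for episodes of any length: at each state, the payoff of the latest action profile is unlikely to decrease. The estimates are then almost monotone, and they converge to the value of a pure strategy much faster than the temperature vanishes. A rescaled hitting time then shows whether the agents can remain at that value.

Several lines of work are related. Hajek \cite{Hajek} proved that simulated annealing on a \emph{fixed} landscape converges in probability to the optimizers if and only if $\sum_k e^{-d/\tau_k}=\infty$, where $d$ is the largest depth of a non-global local optimum. We borrow his notion of depth and the form of his criterion. For repeated potential games, time-varying temperatures are studied in \cite{Tatarenko} and finite-time bounds in \cite{Maddux}. Value iteration with exact Boltzmann averages converges whenever the temperature vanishes \cite{Pan}. No threshold arises there, since no Markov chain has to produce the averages. For finite-horizon SGs, \cite{Zhang} proves stochastic stability of optimal strategies, where the noise is sent to zero after the long-run limit is taken. Other routes to efficiency use maximization over joint actions \cite{WS}, aspiration-based search over stationary strategies \cite{YAY}, or broadcast signals \cite{KDS}. We do not claim to be faster than these methods. Near-monotonicity of value estimates was used in \cite{BL,SZO} to show that fictitious play reaches some equilibrium, and the first step of our proof is in that spirit. To our knowledge, no necessary and sufficient cooling condition was known for log-linear learning in SGs.

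Sections \ref{sec:model} and \ref{sec:dyn} introduce the games and the dynamics. Section \ref{sec:main} states the results and Section \ref{sec:proof} proves them. Section \ref{sec:ex} computes the threshold in two games, and Section \ref{sec:con} concludes. A lemma on log-linear learning is proved in the appendix.

\section{IDENTICAL INTEREST STOCHASTIC GAMES}\label{sec:model}

There are $n$ agents, a finite state set $S$, and a finite set $A=\prod_i A^i$ of action profiles. If $a$ is played at $s$, every agent receives $r(s,a)\in[0,1]$ and the next state is drawn from $p(\cdot|s,a)$. Payoffs are discounted by $\gamma\in(0,1)$. We put $B:=1/(1-\gamma)$ and write $\|\cdot\|$ for the maximum norm.

A \emph{strategy} will mean a pure stationary joint strategy $\pi:S\to A$. Its value $v_\pi$ is the fixed point of the contraction
\[
(\T_\pi v)(s):=r(s,\pi(s))+\gamma\sum\nolimits_{s'}p(s'|s,\pi(s))v(s'),
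\]
and its Q-function is $Q_\pi(s,a):=r(s,a)+\gamma\sum_{s'}p(s'|s,a)v_\pi(s')$. Note that $v_{\pi'}=v_\pi$ if and only if $Q_\pi(s,\pi'(s))=v_\pi(s)$ for all $s$. Let $v_*$ and $Q_*$ be the optimal value function and Q-function. We call $\pi$ \emph{efficient} if $v_\pi=v_*$, and $a$ \emph{suboptimal} at $s$ if $Q_*(s,a)<v_*(s)$. Let $\Delta_\pi$ be the smallest nonzero value of $|Q_\pi(s,a)-v_\pi(s)|$, or $1$ if there is none. For efficient $\pi$ we denote it by $\Delta$.

Following \cite{DUS}, we call the game \emph{irreducible} if every strategy induces an irreducible chain on $S$. This is weaker than the condition $p>0$ of \cite{US}.

Two profiles are \emph{neighbors} if they differ in the action of exactly one agent, and a \emph{path} is a sequence of successive neighbors. For $q\in\mathbb{R}^A$, the \emph{depth} $d_q(x)$ of a profile $x$ is the least $d\ge0$ such that some path from $x$ to $\{y:q(y)>q(x)\}$ stays in $\{y:q(y)\ge q(x)-d\}$. It is $\infty$ if $x$ maximizes $q$. We define the depth of a strategy and the \emph{critical depth} of the game by
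\begin{equation}\label{eq:depth}
d(\pi):=\min_{s\in S} d_{Q_\pi(s,\cdot)}(\pi(s)),\qquad d_*:=\max_{\pi\text{ not efficient}}d(\pi),
\end{equation}
with $d_*:=0$ if all strategies are efficient. Each strategy is thus measured in its own Q-function, at the state where it is easiest to improve. By the Bellman equation, $d(\pi)=\infty$ exactly when $\pi$ is efficient, and otherwise $d(\pi)\le B$. If $d(\pi)>0$, no agent has a profitable one-stage deviation, so $\pi$ is a stationary equilibrium.

\section{EPISODIC (INDEPENDENT) LOGIT-Q LEARNING WITH COOLING}\label{sec:dyn}

The dynamics are those of \cite{US}, except that the parameters may follow deterministic schedules. Episode $t=1,2,\ldots$ has $L_t$ stages and temperature $\tau_t>0$. Agents remember the latest profile $\alpha(s)$ played at each state $s$, initialized arbitrarily. Starting from $v_0=0$, episode $t$ proceeds as follows.

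\begin{enumerate}
\item Set $Q_t(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)v_{t-1}(s')$.
\item At each stage, with current state $s$, some agents revise. Under \emph{classical} revisions, one agent is chosen uniformly. Under \emph{independent} revisions, each agent revises independently with probability $\omega_t>0$. A revising agent $i$ plays $a^i$ with probability proportional to $\exp(Q_t(s,a^i,\alpha^{-i}(s))/\tau_t)$. Every other agent $j$ repeats $\alpha^j(s)$.
\item Let $N_t(s)$ and $N_t(s,a)$ count the visits to $s$ and $(s,a)$ in the episode, and let $\eta_t(s,a)=N_t(s,a)/N_t(s)$. Set
\[
v_t(s)=\sum\nolimits_a\xi_t(s,a)Q_t(s,a).
\]
The \emph{average} update uses $\xi_t=\eta_t$. The \emph{frequent} update takes $\xi_t(s,\cdot)$ uniform on the maximizers of $\eta_t(s,\cdot)$. An unvisited state keeps its value.
\end{enumerate}

All estimates lie in $[0,B]$, and both updates satisfy $\xi_t\le|A|\eta_t$. We let $\pi_t$ be the strategy $\alpha(\cdot)$ at the start of episode $t$, and $\F_t$ the history up to that moment. To treat both revision schemes at once, we set
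\[
\omega_t:=1,\ \ \theta_t:=0\quad\text{(classical)},\qquad\qquad \theta_t:=\omega_te^{B/\tau_t}\quad\text{(independent)}.
\]
The \emph{effective length} of episode $t$ is $\ell_t:=\omega_tL_t$.

In the \emph{unknown-model} version, step 1 uses the observed payoffs and the empirical transition frequencies of all earlier stages. Pairs not yet observed are given an arbitrary payoff in $[0,1]$ and an arbitrary transition law.

\section{MAIN RESULTS}\label{sec:main}

Our first result concerns schedules with
\begin{equation}\label{eq:sched}
\tau_t\log t\to0,\qquad \liminf_{t\to\infty}\frac{\tau_{t+1}}{\tau_t}>\gamma,\qquad \frac{\ell_t}{\log t}\to\infty,\qquad\theta_t\to0 .
\end{equation}
For example, $\tau_t$ can be any negative power of $t$. These conditions do not ask the episodes to be long enough for mixing. Define
\[
\Sigma(d):=\sum_{t=1}^\infty\ell_t\,e^{-d/\tau_t},\qquad\Sigma(\infty):=0 .
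\]

\begin{theorem}\label{thm:sharp}
Consider an irreducible identical-interest SG with known model, either revision scheme, either value update, and a schedule satisfying \eqref{eq:sched}. From any initial state and initial profiles,
\begin{equation}\label{eq:iff}
Q_t\to Q_*\ \text{ with probability }1\qquad\Longleftrightarrow\qquad\Sigma(d_*)=\infty .
\end{equation}
More precisely:
\begin{itemize}
\item[(i)] With probability $1$, $v_t$ converges. For all large $t$, $\pi_t$ is a stationary equilibrium whose value is this limit, and $\Sigma(d(\pi_t))<\infty$.
\item[(ii)] If $\Sigma(d(\pi))<\infty$, then $v_t\to v_\pi$ with positive probability.
\item[(iii)] Let $\Sigma(d_*)=\infty$ and $0<\delta<\Delta$. With probability $1$, for all large $t$, suboptimal profiles are played in at most a fraction $e^{-\delta/\tau_t}$ of episode $t$. Moreover, $\|Q_t-Q_*\|$ is $O(\gamma^t)$ for the frequent update and $O(\sum_{j<t}\gamma^{t-j}e^{-\delta/\tau_j})$ for the average update, with random constants.
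\end{itemize}
\end{theorem}

For instance, take
\begin{equation}\label{eq:doubling}
L_t=\lceil 2^t/\omega_t\rceil,\qquad\tau_t=\frac{\kappa}{t\log2},\qquad\theta_t\to0 .
\end{equation}
Then learning is almost surely efficient if and only if $\kappa\ge d_*$, the boundary case included. The choice $\kappa=B$ works in every irreducible game. For classical revisions and $\kappa\ge d_*$, summing (iii) over episodes shows that the first $k$ stages contain $O(1+k^{1-\delta/\kappa})$ suboptimal plays, for every $\delta<\Delta$.

If $d_*>0$, then \eqref{eq:sched} and $\Sigma(d_*)=\infty$ rule out polynomially bounded $\ell_t$. The second result covers such episodes by cooling more slowly, or not at all. A \emph{closed class} is a strongly connected component without outgoing edges in the graph that has an edge $s\to s'$ whenever $p(s'|s,a)>0$ for some $a$.

\begin{theorem}\label{thm:slow}
There are $\theta_0,C_0>0$, depending only on the action sets, with the following property. Consider any identical-interest SG, with known or unknown model, and either revision scheme. Suppose that $\bar\tau:=\limsup\tau_t<\infty$, $\bar\theta:=\limsup\theta_t<\theta_0$, and
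\begin{equation}\label{eq:slow}
\ell_t\,e^{-2(|S|+1)B/\tau_t}/\log t\to\infty .
\end{equation}
With probability $1$, the state enters a closed class $R$, and the following hold with norms taken over $R\times A$.
\begin{itemize}
\item[(i)] For the average update,
\[
\limsup_{t\to\infty}\|Q_t-Q_*\|\le(1+C_0\bar\theta)\,\frac{\gamma\bar\tau\log|A|}{1-\gamma}.
\]
\item[(ii)] For the frequent update, $\|Q_t-Q_*\|\to0$ provided that $6C_0\bar\tau\bar\theta<(1-\gamma)\Delta$.
\end{itemize}
\end{theorem}

Given any episode lengths with $L_t/\log t\to\infty$, such as $L_t=t^2$, take $\tau_t=(\log(L_t/\log t))^{-1/2}$ for large $t$. For independent revisions, take also $\omega_t=\tau_te^{-B/\tau_t}$. Then all four variants converge exactly on $R$ in every game. For constant $\tau$ and $\omega$, condition \eqref{eq:slow} reads $L_t/\log t\to\infty$, and (ii) replaces the positive error bound of \cite[Theorem 2(ii)]{US} by zero once $\omega$ is small. Extensions to recurrent classes and unknown models at a fixed temperature are already reported in \cite{US}, with reference to a preliminary version of that paper.

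\medskip\noindent\textbf{Remark.}
The condition $L_t/\log t\to\infty$ cannot be weakened to $L_t\to\infty$, which is the hypothesis stated in \cite[Theorem 1]{US}. Suppose $L_t\le M\log(t+1)$ and $\tau$ is constant. Take one state and one agent, with two actions paying $0$ and $\epsilon:=\min\{1,\tau/M\}$. The plays are i.i.d., and each action has probability at least $e^{-\epsilon/\tau}/2$. The worse action is a most frequent one in at least half of the $2^{L_t}$ possible sequences. This happens in episode $t$ with probability at least $e^{-\epsilon L_t/\tau}/2\ge1/(2t+2)$, hence infinitely often almost surely. Each time, the frequent update gives $v_t\le v_*-\epsilon/2$, so $Q_t\not\to Q_*$. The schedule $L_t\propto t^2$ suggested in \cite{US} is not affected.

\section{PROOFS OF THEOREMS \ref{thm:sharp} \& \ref{thm:slow}}\label{sec:proof}

We first study one stage game and one episode, and then combine the episodes. The letters $c$ and $C$ denote positive constants that depend only on the game and may change from line to line. Let $p_{\min}$ be the smallest positive transition probability.

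\subsection{Estimates for a single episode}

Fix $q\in[0,B]^A$ and parameters $\tau,\omega,\theta$ as in Section \ref{sec:dyn}. Let $P$ be the transition matrix on $A$ of classical revisions with payoff $q$. It is reversible with respect to $\mu\propto e^{q/\tau}$. Let $\hat P$ be the matrix of the revision scheme in use, and $\hat\mu$ its stationary distribution. Directly from the definition, for $y\ne x$,
\begin{equation}\label{eq:jump}
\hat P(x,y)\le\omega e^{(q(y)-q(x))/\tau}\ \text{ if $x,y$ are neighbors},\qquad \hat P(x,y)\le\omega\theta e^{-B/\tau}\ \text{ otherwise}.
\end{equation}
For nonempty $U\subset A$, let $h_U(x)=h^{q,\tau}_U(x)$ be the mean hitting time of $U$ from $x$ under $P$, with $h_U=0$ on $U$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:stage}
There are $\theta_0\in(0,1/2]$ and $C_0>0$, depending only on the action sets and with $C_0\theta_0\le1/2$, such that the following hold whenever $\theta\le\theta_0$.
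\begin{itemize}
\item[(i)] $h_U\le Ce^{B/\tau}$. If $U=\{y:q(y)>q(x)\}$, then $h_U(x)\le Ce^{d_q(x)/\tau}$.
\item[(ii)] $(\hat P-I)h_U\le-c\,\omega$ outside $U$.
\item[(iii)] $|\hat\mu(y)/\mu(y)-1|\le C_0\theta$ for all $y$.
\item[(iv)] For fixed $\bar q$, $U$ and $x\notin U$, there are $b_x,\beta>0$ and $\nu_x\in\mathbb{R}$ such that, as $\tau\to0$ and $\|q-\bar q\|/\tau\to0$,
\[
h_U^{q,\tau}(x)=b_xe^{\nu_x/\tau}\Big(1+O\big(\|q-\bar q\|/\tau+e^{-\beta/\tau}\big)\Big).
\]
\end{itemize}
\end{lemma}

Now fix an episode, drop its index, and number its stages $k=0,\ldots,L-1$. Let $\alpha_k$ be the memory just before stage $k$. Thus $\alpha_0=\pi_t$, $\alpha_L=\pi_{t+1}$, and the profile played at stage $k$ is $\alpha_{k+1}(s_k)$. Given $\F_t$, the pair $Z_k=(s_k,\alpha_k)$ is a homogeneous Markov chain, which we extend to all $k\ge0$. The profiles played at the successive visits to a state $s$ form a Markov chain with matrix $\hat P$ for $q=Q(s,\cdot)$. However, the number of visits before a given stage depends on these profiles. The next lemma deals with this dependence.

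\begin{lemma}\label{lem:episode}
Let the game be irreducible. There is $\rho>0$, depending only on the game, such that for every $Z_0$ and $s$:
\begin{itemize}
\item[(i)] $\Pr(N(s)<\rho L)\le Ce^{-\rho L}$, under any rule for choosing actions.
\item[(ii)] If $\theta\le\theta_0$, then for all $k\ge0$ and $y\in A$,
\[
\Pr(\alpha_k(s)=y)\le C\exp\big([Q(s,y)-Q(s,\alpha_0(s))]/\tau\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $R_0=\{s\}$ and $R_{j+1}=R_j\cup\{s':p(R_j|s',a)>0\text{ for all }a\}$. If these sets stopped growing before reaching $S$, some strategy would make the complement closed, contrary to irreducibility. So, whatever the past and the actions, any $|S|$ consecutive stages contain a visit to $s$ with probability at least $p_{\min}^{|S|}$. A binomial tail bound gives (i). Also, the conditional mean time to the next visit to $s$ is at most $D:=|S|p_{\min}^{-|S|}$.

For (ii), let $x=\alpha_0(s)$ and assume $y\neq x$, the other case being trivial. Let $Y$ be the set of pairs $(s',\alpha)$ with $\alpha(s)=x$, and let $T$ be the first positive time at which $Z$ is in $Y$. Decomposing at the last visit to $Y$ before $k$ gives
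\begin{align*}
\Pr(\alpha_k(s)=y)&=\sum_{j<k}\sum_{z\in Y}\Pr(Z_j=z)\,\Pr\nolimits_z(\alpha_{k-j}(s)=y,\ T>k-j)\\
&\le\sum_{z\in Y}\E_z\big[\#\{i<T:\alpha_i(s)=y\}\big].
\end{align*}
An excursion of $\hat P$ from $x$ visits $y$ on average $\hat\mu(y)/\hat\mu(x)$ times \cite[Section 1.5]{LP}. Each such play stays in memory until the next visit to $s$, which takes at most $D$ stages in conditional mean. The sum is therefore at most $|Y|D\hat\mu(y)/\hat\mu(x)$, and Lemma \ref{lem:stage}(iii) finishes the proof.
\end{proof}

For $0<\delta<\delta'$, let $\G_t(\delta,\delta')$ be the event that, for every $s$,
\begin{itemize}
\item $N_t(s)\ge\rho L_t$ and $Q_t(s,\pi_{t+1}(s))>Q_t(s,\pi_t(s))-\delta'$, and
\item $\eta_t(s,\cdot)$ gives mass at most $e^{-\delta/\tau_t}$ to the profiles $a$ that violate
\begin{equation}\label{eq:window}
Q_t(s,\pi_t(s))-\delta'<Q_t(s,a)<Q_t(s,\pi_{t+1}(s))+\delta' .
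\end{equation}
\end{itemize}
Apply Lemma \ref{lem:episode}(ii) from time $0$ to time $k$, and from time $k$ to time $L_t$. It shows that each $\alpha_k(s)$ violates \eqref{eq:window} with probability at most $Ce^{-\delta'/\tau_t}$. Markov's inequality for the number of violations and Lemma \ref{lem:episode}(i) then give, when $\theta_t\le\theta_0$,
\begin{equation}\label{eq:good}
\Pr\big(\G_t(\delta,\delta')^c\mid\F_t\big)\le Ce^{-\rho L_t}+Ce^{-(\delta'-\delta)/\tau_t}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:sharp}}

By \eqref{eq:sched}, the series $\sum_te^{-\rho L_t}$ and $\sum_t\tau_t^{-1}e^{-\delta/\tau_t}$ converge for every $\delta>0$. Also, $\gamma\tau_t/\tau_{t+1}\le\gamma'$ for some $\gamma'<1$ and all large $t$. In particular, \eqref{eq:good} is summable. So, almost surely, for all rational $0<\delta<\delta'$, the event $\G_t(\delta,\delta')$ holds for all large $t$. Steps 1 and 2 take place on this almost sure event.

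\medskip\noindent\emph{Step 1: The estimates converge.}
We have $Q_t(s,\pi(s))=(\T_\pi v_{t-1})(s)$ and $\xi_t\le|A|\eta_t$. As $\delta'$ is arbitrary, \eqref{eq:window} gives, componentwise,
\begin{equation}\label{eq:sandwich}
\T_{\pi_t}v_{t-1}-o(1)\le v_t\le\T_{\pi_{t+1}}v_{t-1}+o(1).
\end{equation}
Put $u_t:=\T_{\pi_{t+1}}v_t-v_t$. The left inequality gives $v_{t+1}-v_t\ge u_t-o(1)$. The right one gives
\[
\min_su_t(s)\ge\gamma\min_s\,(v_t-v_{t-1})(s)-o(1)\ge\gamma\min_su_{t-1}(s)-o(1).
\]
Since $u_t$ is bounded, it follows that $u_t\ge-o(1)$. Hence $f_t:=\sum_sv_t(s)$ satisfies
\begin{equation}\label{eq:f}
f_{t+1}-f_t\ge\|u_t\|-o(1)\ge(1-\gamma)\|v_t-v_{\pi_{t+1}}\|-o(1).
\end{equation}
Suppose that $\liminf f_t<\limsup f_t$. Choose $f$ strictly between them and outside the finite set of sums $\sum_sv_\pi(s)$. Then $f_t\ge f>f_{t+1}$ for infinitely many $t$. Along these $t$, \eqref{eq:f} forces $f_t\to f$ and $\|v_t-v_{\pi_{t+1}}\|\to0$, which contradicts the choice of $f$.

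So $f_t$ converges, and \eqref{eq:f} gives $\|v_t-v_{\pi_{t+1}}\|\to0$. The entries of $v_{t+1}-v_t$ are at least $-o(1)$ and their sum tends to zero, so $v_{t+1}-v_t\to0$. As there are finitely many strategies, $v_{\pi_t}$ is eventually constant, and $v_t$ converges to that constant.

\medskip\noindent\emph{Step 2: They converge faster than the temperature.}
Fix a strategy $\pi$ and rational $0<\delta<\delta'<\Delta_\pi$. Put $z_t:=\|Q_t-Q_\pi\|$, and suppose that
\begin{equation}\label{eq:hyp}
\G_t(\delta,\delta')\text{ holds},\qquad 2z_t\le\Delta_\pi-\delta',\qquad v_{\pi_t}=v_{\pi_{t+1}}=v_\pi .
\end{equation}
Then every $a$ with $Q_\pi(s,a)\ne v_\pi(s)$ violates \eqref{eq:window}. Consequently,
\begin{equation}\label{eq:rec}
\eta_t\big(s,\{a:Q_\pi(s,a)\ne v_\pi(s)\}\big)\le e^{-\delta/\tau_t},\qquad
z_{t+1}\le\gamma\|v_t-v_\pi\|\le\gamma\big(z_t+B|A|e^{-\delta/\tau_t}\big).
\end{equation}
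For the frequent update, the last term can be dropped once $e^{-\delta/\tau_t}<1/|A|$, since no such $a$ is then a most frequent profile. For large $t$, dividing by $\tau_{t+1}$ gives
\begin{equation}\label{eq:rec2}
z_{t+1}/\tau_{t+1}\le\gamma'\big(z_t/\tau_t+B|A|\tau_t^{-1}e^{-\delta/\tau_t}\big).
\end{equation}
On $\{v_t\to v_\pi\}$, Step 1 shows that \eqref{eq:hyp} holds for all large $t$. Therefore
\begin{equation}\label{eq:summable}
\sum\nolimits_t\|Q_t-Q_\pi\|/\tau_t<\infty\qquad\text{almost surely on }\{v_t\to v_\pi\}.
\end{equation}

\medskip\noindent\emph{Step 3: Shallow strategies are abandoned.}
We use two facts from \cite[Section 4.3]{Durrett}. By L\'evy's lemma, events $H_t\in\F_{t+1}$ occur infinitely often exactly when $\sum_t\Pr(H_t|\F_t)=\infty$, up to a null set. A martingale with bounded increments tends to $+\infty$ with probability zero.

Fix $\pi$ such that $d:=d(\pi)$ satisfies $\Sigma(d)=\infty$. Let $\mathcal E$ be the event that $\pi_t=\pi$ infinitely often. We show that $\Pr(\mathcal E)=0$. By Step 1, $v_t\to v_\pi$ almost surely on $\mathcal E$.

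Let $s$ attain the minimum in \eqref{eq:depth}. Put $\bar q:=Q_\pi(s,\cdot)$ and $U:=\{y:\bar q(y)>v_\pi(s)\}$, which is nonempty since $d<\infty$. With $\nu_x$ from Lemma \ref{lem:stage}(iv), let $K:=\{x\notin U:\nu_x\le d\}$. Lemma \ref{lem:stage}(i) shows that $\pi(s)\in K$. Define
\[
\phi_t:=e^{-d/\tau_t}h_U^{Q_t(s,\cdot),\tau_t},\qquad
\phi(x):=\begin{cases}\lim_{\tau\to0}e^{-d/\tau}h_U^{\bar q,\tau}(x),&x\in K,\\0,&x\notin K,\end{cases}
\]
and $\epsilon_t:=\max_K|\phi_t-\phi|$. By Lemma \ref{lem:stage}(iv) and \eqref{eq:summable}, there is $\beta>0$ such that, almost surely on $\mathcal E$,
\begin{equation}\label{eq:phi}
\sum\nolimits_t\epsilon_t<\infty,\qquad\phi_t\ge e^{\beta/\tau_t}\text{ outside }K\cup U\text{ for all large }t .
\end{equation}

Write $X_t:=\pi_t(s)$. Let $H_t$ be the event that $\alpha_k(s)\in U$ for some $0\le k\le L_t$ in episode $t$, and let $\chi_t:=\Pr(H_t|\F_t)$. If $\|Q_t-Q_\pi\|\le\Delta_\pi/4$, then moving from $U$ to its complement lowers $Q_t(s,\cdot)$ by at least $\Delta_\pi/2$. Lemma \ref{lem:episode}(ii), applied from the first entrance to $U$, then gives $\Pr(X_{t+1}\in U|\F_t)\ge\chi_t/2$ for large $t$. On $\mathcal E$, Step 1 shows that $X_t\in U$ only finitely often. By L\'evy's lemma,
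\begin{equation}\label{eq:chi}
\sum\nolimits_t\chi_t<\infty\qquad\text{almost surely on }\mathcal E .
\end{equation}

For large $t$, consider within episode $t$ the process
\[
\phi_t(\alpha_k(s))+c\,\omega_te^{-d/\tau_t}\,\#\{j<k:s_j=s\},
\]
stopped when $\alpha_k(s)$ enters $U$. By Lemma \ref{lem:stage}(ii), it is a nonnegative supermartingale. Hence
\begin{equation}\label{eq:super}
\E\Big[\one_{H_t^c}\big(\phi_t(X_{t+1})+c\,\omega_te^{-d/\tau_t}N_t(s)\big)\,\Big|\,\F_t\Big]\le\phi_t(X_t).
\end{equation}
We use this twice, on $\mathcal E$ and for large $t$. First, if $X_t\in K$, then \eqref{eq:phi} and \eqref{eq:super} give
\[
\Pr(X_{t+1}\notin K|\F_t)\le\chi_t+(\|\phi\|+\epsilon_t)e^{-\beta/\tau_t}.
\]
This is summable, so by L\'evy's lemma $X_t$ leaves $K$ only finitely often. Since $X_t=\pi(s)\in K$ infinitely often, $X_t\in K$ for all large $t$.

Second, $\phi\le\phi_t+\epsilon_t$ everywhere. By \eqref{eq:chi} and Lemma \ref{lem:episode}(i), the event $H_t^c\cap\{N_t(s)\ge\rho L_t\}$ has conditional probability at least $1/2$ for large $t$. So \eqref{eq:super} gives
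\[
D_t:=\E[\phi(X_{t+1})|\F_t]-\phi(X_t)\le2\epsilon_t+\|\phi\|\chi_t-c\,\ell_te^{-d/\tau_t}.
\]
Since $\Sigma(d)=\infty$, the martingale $\phi(X_t)-\sum_{j<t}D_j$ tends to $+\infty$ almost surely on $\mathcal E$. Its increments are bounded by $\|\phi\|$, so $\Pr(\mathcal E)=0$.

Thus $\Sigma(d(\pi_t))<\infty$ for all large $t$. Since $\Sigma(0)=\infty$, these strategies have positive depth and are equilibria. This proves (i).

\medskip\noindent\emph{Step 4: Deep strategies can persist.}
Now let $d:=d(\pi)$ satisfy $\Sigma(d)<\infty$, so that $d>0$. Let $W_s$ be the set of profiles reachable from $\pi(s)$ by paths on which $Q_\pi(s,\cdot)>v_\pi(s)-d$. By the definition of depth, $Q_\pi(s,\cdot)\le v_\pi(s)$ on $W_s$. Every $y\notin W_s$ with a neighbor in $W_s$ has $Q_\pi(s,y)\le v_\pi(s)-d$. Call episode $t$ \emph{trapped} if
\[
\|Q_t-Q_\pi\|\le\tau_t,\qquad v_{\pi_t}=v_\pi,\qquad\pi_t(s)\in W_s\ \text{ for all }s .
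\]
This is an event in $\F_t$.

Consider a trapped episode with $\theta_t\le\theta_0$. If $d=\infty$, then $W_s=A$ cannot be left. Otherwise $d\le B$, and for $x\in W_s$ and $y\notin W_s$, Lemma \ref{lem:episode}(ii) and \eqref{eq:jump} give
\[
\Pr(\alpha_k(s)=x\mid\F_t)\le Ce^{(Q_\pi(s,x)-v_\pi(s))/\tau_t},\qquad
\hat P(x,y)\le C\omega_te^{(v_\pi(s)-d-Q_\pi(s,x))/\tau_t}.
\]
Multiplying and summing over $k,s,x,y$, we find that some $\alpha(s)$ leaves $W_s$ during the episode with probability at most $C\ell_te^{-d/\tau_t}$.

Suppose that there is no such exit and that $\G_t(\delta,\delta')$ holds, with $\delta,\delta'$ as in Step 2. Then
\[
v_\pi(s)-\delta'-2\tau_t<Q_\pi(s,\pi_{t+1}(s))\le v_\pi(s)\qquad\text{for all }s.
\]
Beyond a deterministic index, this forces $v_{\pi_{t+1}}=v_\pi$, so \eqref{eq:hyp} holds, and \eqref{eq:rec2} gives $z_{t+1}\le\tau_{t+1}$. Episode $t+1$ is then trapped too. The conditional failure probabilities have deterministic summable bounds, by \eqref{eq:good} and $\Sigma(d)<\infty$. Hence there is $t_0$ such that, given a trapped episode $t\ge t_0$, all later episodes are trapped with probability at least $1/2$. In that case $v_t\to v_\pi$ by Step 1.

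It remains to reach a trapped episode $t\ge t_0$. Consider the forced play in which, at each visit to $s$, one agent who differs from $\pi(s)$ switches to its action in $\pi(s)$, and nobody moves once $\alpha(s)=\pi(s)$. Every finite trajectory of this play has positive probability under the true dynamics. By Lemma \ref{lem:episode}(i), the forced play almost surely visits every state in all late episodes. So eventually $\pi_t=\pi$ and $v_t=\T_\pi v_{t-1}$, whence $\|Q_t-Q_\pi\|=O(\gamma^t)=o(\tau_t)$. Some finite trajectory therefore leads to a trapped episode $t\ge t_0$. This proves (ii).

\medskip\noindent\emph{Step 5: Conclusion.}
If $\Sigma(d_*)=\infty$, then $\Sigma(d(\pi))=\infty$ for every inefficient $\pi$. By (i), $v_t\to v_*$ and $Q_t\to Q_*$ almost surely, and (iii) follows from \eqref{eq:rec}. If $\Sigma(d_*)<\infty$, then $d_*>0$, and (ii) applies to an inefficient $\pi$ of depth $d_*$. We have $Q_\pi\ne Q_*$, because $v_*-v_\pi$ is nonnegative and nonzero, and every state is reached from some pair $(s,a)$. This proves \eqref{eq:iff}. \qed

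\subsection{Proof of Theorem \ref{thm:slow}}

Here the episodes are long enough for mixing. We quantify this and then use the contraction argument of \cite{US}. Take $\theta_0$ and $C_0$ from Lemma \ref{lem:stage}.

Fix a late episode, a state $s$ and a profile $y$, and let $\hat P,\hat\mu$ correspond to $q=Q_t(s,\cdot)$. Let $g(x)$ be $\hat\mu(y)$ times the mean hitting time of $y$ from $x$ under $\hat P$. Parts (i) and (ii) of Lemma \ref{lem:stage} and optional stopping give $0\le g\le G:=Ce^{B/\tau_t}/\omega_t$. Since the mean return time to $y$ is $1/\hat\mu(y)$, we have $(\hat P-I)g=\one_{\{y\}}-\hat\mu(y)$. By telescoping, $N_t(s,y)-\hat\mu(y)N_t(s)$ differs by at most $G+1$ from
\[
M:=\sum\nolimits_{k<L_t}\one\{s_k=s\}\big[\hat Pg(\alpha_k(s))-g(\alpha_{k+1}(s))\big].
\]
The summands are martingale differences bounded by $G$. The profile changes with probability at most $n\omega_t$ at each stage, so their conditional variances sum to at most $V:=n\omega_tG^2L_t$. Freedman's inequality \cite{Freedman} states that in this situation $\Pr(|M|\ge z)\le2\exp(-z^2/(2V+2Gz))$.

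Fix $\epsilon\in(0,1)$ and put $\zeta_t:=\epsilon e^{-|S|B/\tau_t}$. For $z=\zeta_tL_t/2$, the bound is at most $2\exp(-c\,\zeta_t^2\ell_te^{-2B/\tau_t})$, which is summable by \eqref{eq:slow}. Also $G+1=o(\zeta_tL_t)$. The same inequality, with $G=1$ and $V=L_t$, applies to the transition counts $N_t(s,y,s')$. Hence, almost surely, for all large $t$ and all $s,y,s'$,
\begin{equation}\label{eq:counts}
|N_t(s,y)-\hat\mu_{t,s}(y)N_t(s)|\le\zeta_tL_t,\qquad|N_t(s,y,s')-p(s'|s,y)N_t(s,y)|\le\zeta_tL_t,
\end{equation}
where the subscripts show the dependence of $\hat\mu$ on $t$ and $s$.

Lemma \ref{lem:stage}(iii) gives $\hat\mu_{t,s}\ge e^{-B/\tau_t}/(2|A|)$. For every edge $s\to s'$, \eqref{eq:counts} therefore yields
\[
N_t(s')\ge\frac{p_{\min}e^{-B/\tau_t}}{2|A|}N_t(s)-2\zeta_tL_t-1 .
\]
Some state is visited at least $L_t/|S|$ times. Iterate the last bound along paths of length at most $|S|-1$. If $\epsilon$ is small enough, every state reachable from that state is visited at least $ce^{-(|S|-1)B/\tau_t}L_t$ times, with $c$ independent of $\epsilon$, and every profile is played there. So the state enters a closed class $R$, every pair in $R\times A$ occurs in all late episodes, and $\|\eta_t(s,\cdot)-\hat\mu_{t,s}\|\le C\epsilon$ for $s\in R$. As $\epsilon$ is arbitrary,
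\begin{equation}\label{eq:track}
\eta_t(s,\cdot)-\hat\mu_{t,s}\to0\qquad\text{for all }s\in R.
\end{equation}
By the strong law of large numbers, the estimated model converges to the true one on $R\times A$. From now on, norms are over $R$ or $R\times A$. With $e_t:=\max_{s\in R}|v_t(s)-\max_aQ_t(s,a)|$, we obtain
\begin{equation}\label{eq:contr}
\|Q_{t+1}-Q_*\|\le\gamma\|v_t-v_*\|+o(1)\le\gamma\|Q_t-Q_*\|+\gamma e_t+o(1).
\end{equation}
Thus $\limsup\|Q_t-Q_*\|\le\gamma\limsup e_t/(1-\gamma)$.

\begin{itemize}
\item[(i)] The entropy of $\mu$ is at most $\log|A|$, so $\sum_a\mu(a)(\max q-q(a))\le\tau\log|A|$. All terms are nonnegative and $\hat\mu\le(1+C_0\theta)\mu$. By \eqref{eq:track}, $\limsup e_t\le(1+C_0\bar\theta)\bar\tau\log|A|$, as required.
\item[(ii)] By \eqref{eq:track}, every most frequent profile $a$ at $s$ satisfies $\hat\mu_{t,s}(a)\ge(1-o(1))\max\hat\mu_{t,s}$. Lemma \ref{lem:stage}(iii) gives
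\[
\max_{a'}Q_t(s,a')-Q_t(s,a)\le\tau_t\log\frac{1+C_0\theta_t}{1-C_0\theta_t}+o(1)\le\bar e+o(1),\qquad\bar e:=3C_0\bar\tau\bar\theta .
\]
Hence $v_*(s)-Q_*(s,a)\le\bar e+2\|Q_t-Q_*\|+o(1)\le2\bar e/(1-\gamma)+o(1)$, which is eventually less than $\Delta$. From then on, all most frequent profiles are optimal, so $\|v_t-v_*\|\le\|Q_t-Q_*\|$. The first inequality in \eqref{eq:contr} now gives $\|Q_t-Q_*\|\to0$. \qed
\end{itemize}

\section{NUMERICAL EXAMPLES}\label{sec:ex}

One might expect the threshold to be Hajek's constant for the optimal stage games $Q_*(s,\cdot)$. Two games, computed exactly, show that $d_*$ can lie on either side of it.

Take two agents with actions $\{0,1\}$, two states, and $\gamma=3/4$. At state $2$, the payoff is $0$ and the next state is $1$ with probability $p_0$. At state $1$, the profiles $00$ and $11$ pay $2/5$ and $1$, and they lead to state $1$ with probability $p_0$. The two mismatched profiles pay $0$ and lead to state $1$ with probability $1-p_0$.

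For any $\pi$, the difference $Q_\pi(1,a)-v_\pi(2)$ equals $r(1,a)$ at matched profiles and $\gamma(1-2p_0)(v_\pi(1)-v_\pi(2))$ at mismatched ones. Its values at ($00$, mismatch, $11$) are as follows.
\[
\begin{array}{c|c|c|c|c}
p_0&\pi(1)=00&\pi(1)=11\text{ (efficient)}&d_*&d_{Q_*(1,\cdot)}(00)\\\hline
1/6&(2/5,\ 1/5,\ 1)&(2/5,\ 1/2,\ 1)&1/5&0\\
5/6&(2/5,\ -1/5,\ 1)&(2/5,\ -1/2,\ 1)&3/5&9/10
\end{array}
\]
Strategies that mismatch at state $1$ have depth $0$, and state $2$ never attains the minimum in \eqref{eq:depth} for an inefficient strategy.

In the first game, the optimal stage games have no inefficient pure equilibrium. Nevertheless, schedule \eqref{eq:doubling} fails with positive probability for every $\kappa<1/5$, because playing $00$ changes the value estimates in a way that creates a barrier around $00$. In the second game, the same feedback lowers the barrier. Every $\kappa\in[3/5,9/10)$ succeeds almost surely, although it is below Hajek's constant for $Q_*(1,\cdot)$.

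\section{CONCLUSIONS}\label{sec:con}

With a vanishing temperature, classical and independent episodic logit-Q dynamics can make both the estimates and the play exactly efficient. For irreducible games with known model and schedules satisfying \eqref{eq:sched}, the divergence of one series is necessary and sufficient, and the same series identifies every possible limit. For reducible games, unknown models and more slowly vanishing temperatures, our condition is only sufficient, and the sharp threshold remains open. We also do not claim that the requirement $\theta_t\to0$ on independent revisions is the weakest possible.

\section*{APPENDIX: PROOF OF LEMMA \ref{lem:stage}}

The constants in parts (i)--(iii) depend only on the action sets. A \emph{line} is the set of profiles obtained by varying the action of one agent. For neighbors $y,z$ on a line $\Lambda$,
\begin{equation}\label{eq:P}
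P(y,z)=\frac1n\,\frac{e^{q(z)/\tau}}{\sum_{w\in\Lambda}e^{q(w)/\tau}} .
\end{equation}

\medskip\noindent(i) This is a standard conductance estimate. Let $x\notin U$, and take a self-avoiding path from $x$ to $U$ on which $q\ge u$. Whenever neither of two consecutive profiles maximizes $q$ on their line, insert a maximizer between them. The new path has at most $2|A|$ steps. By \eqref{eq:P}, each step $(y,z)$ satisfies $\mu(y)P(y,z)\ge e^{u/\tau}/(n|A|\mathcal Z)$, where $\mathcal Z:=\sum_we^{q(w)/\tau}$.

Let $g(y)$ be the probability of hitting $x$ before $U$ from $y$. Let $\psi$ be the probability, starting at $x$, of hitting $U$ before returning to $x$. Then $g$ vanishes on $U$, is harmonic outside $U\cup\{x\}$, and satisfies $g(x)=1$ and $(g-Pg)(x)=\psi$. Hence
\[
\mu(x)\psi=\sum_y\mu(y)g(y)(g-Pg)(y)=\frac12\sum_{y,z}\mu(y)P(y,z)(g(y)-g(z))^2\ge c\,e^{u/\tau}/\mathcal Z,
\]
because $g$ changes by at least $1/(2|A|)$ on some step of the path. On average, $1/\psi$ excursions from $x$ start before $U$ is hit, and an excursion visits $y$ on average $\mu(y)/\mu(x)$ times. So
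\[
h_U(x)\le\frac{\mu(A\setminus U)}{\mu(x)\psi}\le C\exp\Big(\big[\max_{A\setminus U}q-u\big]/\tau\Big).
\]
Take $u=0$ for the first claim and $u=q(x)-d_q(x)$ for the second.

\medskip\noindent(ii) and (iii) Both are immediate for classical revisions. For independent revisions, we split according to the number of revising agents, as in \cite{US}:
\[
\hat P-I=\lambda(P-I)+\lambda'(P'-I),\qquad\lambda=n\omega(1-\omega)^{n-1},\quad0\le\lambda'\le n^2\omega^2,
\]
where $P'$ is a stochastic matrix. If $\theta\le1/2$, then $\omega\le1/2$ and $\lambda\ge c\,\omega$. Together with (i), this gives a constant $C_0$ such that
\begin{equation}\label{eq:gen}
\|(\hat P-I)h_U-\lambda(P-I)h_U\|\le C\omega^2e^{B/\tau}\le C_0\theta\lambda .
\end{equation}
Set $\theta_0:=\min\{1/2,1/(2C_0)\}$. Since $(P-I)h_U=-1$ outside $U$, (ii) follows. For $U=\{y\}$, the mean return time formula gives $(P-I)h_U=\one_{\{y\}}/\mu(y)-1$. Averaging the function in \eqref{eq:gen} with respect to $\hat\mu$ removes its first term and gives (iii).

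\medskip\noindent(iv) Give each directed spanning forest of $A$ the product of $P$ over its edges as weight. The forest formula \cite[Eq. (1.8)]{PT} states that
\[
h_U(x)=\frac{1}{w(U)}\sum_{y\notin U}w_{xy}(U\cup\{y\}).
\]
Here $w(U)$ is the total weight of the forests with root set $U$, and $w_{xy}(U\cup\{y\})$ is the total weight of those with root set $U\cup\{y\}$ in which $x$ belongs to the tree of $y$. Thus $h_U(x)$ is a ratio of polynomials in the entries \eqref{eq:P}, with nonnegative coefficients and degree at most $|A|$.

Replacing $q$ by $\bar q$ changes each entry by a factor of at most $e^{2\|q-\bar q\|/\tau}$ in either direction. So it changes $h_U(x)$ by a factor of at most $e^{4|A|\|q-\bar q\|/\tau}$. For $q=\bar q$, clearing denominators expresses $h_U(x)$ as a ratio of two nonempty finite sums of the form $\sum_jm_je^{\sigma_j/\tau}$, where $m_j>0$ and $\sigma_j$ do not depend on $\tau$. Factoring out the largest exponent in each sum gives $h_U^{\bar q,\tau}(x)=b_xe^{\nu_x/\tau}(1+O(e^{-\beta/\tau}))$. The two estimates together prove (iv). \qed

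\end{document}
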